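# CASA: Certified and Side-Assisted Two-sample Inference with a Power Guarantee under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial locations and auxiliary statistics can greatly increase the power of two-sample multiple testing, but misleading side information can also reduce it. We ask whether a data-driven test can use such information, control the false discovery rate (FDR), and be at least as powerful as the Benjamini–Hochberg (BH) procedure at every configuration. We answer this for $m\ge16$ $p$-values that are independent given the side information and uniform under the null, at levels $\alpha\le1/4$. If the guarantee covers all concave alternatives, the test must keep every BH discovery and reject nothing when BH rejects nothing. We construct such a test. For two-sided $z$-tests we construct a second test, free of both restrictions, with strictly more expected true discoveries than BH at every nonzero mean vector. With informative side information, it can find almost all signals when BH finds almost none. In a covariate-adjusted mixture model, under regularity and identifiability conditions, we determine the largest limiting power compatible with each guarantee and with asymptotic marginal FDR control. Our tests attain these limits. For $z$-tests with bounded effects, the limit is at least $1-\alpha$ times the power of the $p$-value oracle, and equals it whenever the oracle beats BH by a factor of at least $1/(1-\alpha)$.

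## 1. Introduction

Many studies compare two groups of subjects at thousands of locations, as when brain images of patients are compared with those of controls. The differences tend to be rare and clustered, so a test that learns where to look can find many more of them. An investigator who adopts such a test will want to know whether it can ever do worse than the standard analysis.

Let $\mathcal S$ be a set of $m$ locations, and let $\beta_d(s)$ be the mean of group $d$ at $s$. We test
$$H_0(s):\beta_1(s)=\beta_2(s)\quad\text{versus}\quad H_1(s):\beta_1(s)\ne\beta_2(s),\qquad s\in\mathcal S .$$
Each location has a primary statistic $T(s)$, a $p$-value $p(s)$ and a covariate $x(s)$. The leading example is $x(s)=(s,U(s))$, where the auxiliary statistic $U(s)$ indicates whether either mean is nonzero. The standard analysis is the procedure of Benjamini and Hochberg (1995), which ignores $x(s)$.

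Covariates are often used to weight the $p$-values (Genovese et al., 2006; Roquain and van de Wiel, 2009). Lei and Fithian (2018) and Ignatiadis and Huber (2021) learned thresholds or weights with finite-sample FDR control. Durand (2019) obtained asymptotically optimal group weights. Cai et al. (2019) and Xia et al. (2020) used auxiliary statistics in two-sample problems, and the LAWS method of Cai et al. (2022) used spatial smoothness. The NAPA method of Ma, Xia and Li (2022) used both. Those authors proved that, under shape conditions, NAPA is at least as powerful as LAWS, which in turn improves on BH. Their guarantee concerns oracle weights and averages over a correctly specified prior. It does not apply when the weights are learned or the prior is wrong.

In this article, we require the guarantee of the data-driven test itself, in finite samples and at every configuration. Under independence, we obtain three results.

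1. A guarantee over all concave alternatives is equivalent to keeping every BH discovery. Together with FDR control, it prevents any rejection when BH makes none. It also prevents any appreciable departure from BH until the data carry order $\log m$ of information (Theorem 1).
2. A **c**ertified **a**nd **s**ide-**a**ssisted test (CASA) controls the FDR and has the guarantee. One version covers arbitrary alternatives (Theorem 2). Another strictly dominates BH for two-sided $z$-tests, and may reject when BH does not (Theorem 3).
3. In a regular, identifiable mixture model, the two versions attain the largest limiting power that their guarantees allow under asymptotic marginal FDR control (Theorem 4). For sparse signals, the gain over BH can be an unbounded factor (Theorem 5 and Corollary 1).

The closest earlier work concerns uniform improvements of FDR procedures. Solari and Goeman (2017) showed that BH may replace $m$ by $m-1$ once it has made a rejection. Xu et al. (2025), Ignatiadis et al. (2026) and Ramdas (2026) enlarged standard procedures using e-values. To our knowledge, no uniform improvement of BH has been shown to recover the power of a covariate-assisted oracle, and the best power compatible with such an improvement was unknown.

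Several of our tools are borrowed. The reverse martingale and the basic null count estimator are those of Storey et al. (2004). Simultaneous bounds on false discoveries go back to Genovese and Wasserman (2004). Our estimator for normal means is in the spirit of Jin (2008), and our small increase in the level follows Solari and Goeman (2017). Leaving a baseline only when a confidence bound supports the change is familiar from safe policy improvement (Thomas et al., 2015).

Two further arguments are needed. A data-dependent switch between valid tests need not be valid, and Lemma 2 gives a way to leave BH that is. Also, BH spends its whole error budget under the global null. Lemma 3 frees part of this budget while raising the rejection probability of every hypothesis.

The signals in our finite-sample results may have any spatial pattern, but spatially dependent noise is not covered. Our constants are conservative, and we make no numerical claims.

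Section 2 defines the guarantee and derives its consequences. Section 3 describes the tests, and Section 4 states their properties. All proofs are in the Supplementary Appendix.

## 2. Power Guarantee and Its Cost

We first define the criteria, and then show what any test meeting them must look like.

### 2.1 Evaluation criteria

Throughout, $0<\alpha\le1/4$, $m\ge16$ and $a=\alpha/m$. All probabilities are conditional on the covariates. Let $\mathcal S_0$ and $\mathcal S_1$ be the null and non-null locations, with sizes $m_0$ and $m_1$. We always assume the following.

**(C1)** The $p$-values are independent, and $p(s)$ is uniform on $[0,1]$ for $s\in\mathcal S_0$.

A configuration specifies $\mathcal S_1$ and the distribution function $F_s$ of each $p(s)$. A test is a possibly randomized function of the $p$-values and covariates that returns a set $\mathcal R\subseteq\mathcal S$. Its error rate and power are
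$$\mathrm{FDR}(\mathcal R)=\mathsf E\{\mathrm{FDP}(\mathcal R)\},\qquad \mathrm{FDP}(\mathcal R)=\frac{|\mathcal R\cap\mathcal S_0|}{|\mathcal R|\vee1},\qquad \Psi(\mathcal R)=\mathsf E|\mathcal R\cap\mathcal S_1|.$$
The BH set $\mathcal B_q$ at level $q$ consists of the $R$ smallest $p$-values, where $R=\max\{r:p_{(r)}\le qr/m\}$ and $\max\emptyset=0$.

We consider two classes of alternatives. The class $\mathcal F_C$ contains all non-uniform, continuous, concave distribution functions on $[0,1]$ with $F(0)=0$. Its subclass $\mathcal F_N$ contains the laws of $2\{1-\Phi(|T|)\}$ for $T\sim N(\mu,1)$, $\mu\ne0$.

A test is *valid* on $\mathcal F$ if $\mathrm{FDR}(\mathcal R)\le\alpha$ at every configuration whose non-null distributions lie in $\mathcal F$. It is *guaranteed* on $\mathcal F$ if $\Psi(\mathcal R)\ge\Psi(\mathcal B_\alpha)$ at every such configuration.

### 2.2 Necessary conditions

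**Theorem 1.** *Suppose (C1) holds. A test is guaranteed on $\mathcal F_C$ if and only if $\mathcal R\supseteq\mathcal B_\alpha$ for almost every vector of $p$-values. If it is also valid on $\mathcal F_C$, then:*

*(a) $\mathcal R=\emptyset$ almost everywhere on $\{\mathcal B_\alpha=\emptyset\}$;*

*(b) at every configuration in $\mathcal F_C$,*
$$\Pr(\mathcal R\ne\mathcal B_\alpha)\le\frac{D+\log2}{\log(m/11)},$$
*where $D$ is the sum over $s$ of the Kullback–Leibler divergences of $F_s$ from the uniform law.*

The theorem identifies three costs. First, a guaranteed test cannot lower a threshold below that of BH, as down-weighting does. This does not contradict the oracle comparison of Ma, Xia and Li (2022), which concerns a single prior. Second, it can use side information only after BH has rejected something. Third, with $o(\log m)$ signals of bounded divergence, it agrees with BH with probability tending to one, even if the covariates identify the signals exactly.

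## 3. Two-sample Testing Procedure

We first construct thresholds whose false discovery proportion can be certified. We then give the two tests, and apply them to the comparison of means.

### 3.1 Certified thresholds

Let $\mathcal D$ be a finite dictionary of functions $\tau:\mathcal S\to[0,1]$, which may depend on all the covariates. Assign each a complexity $\ell(\tau)$, also a function of the covariates only, with $\sum_{\tau\in\mathcal D}e^{-\ell(\tau)}\le1$.

To count nulls, we use a function $\xi:[0,1]\to[-B,B]$ such that
$$\xi=0\text{ on }[0,1/2],\qquad \int_0^1\xi(p)\,dp=1,\qquad \int\xi\,dF\ge0\text{ for every alternative }F\text{ considered}.\tag{3.1}$$
For arbitrary alternatives we may take
$$\xi(p)=B\,\mathsf I(p>1-1/B),\qquad B\ge2.\tag{3.2}$$

For $\mathcal F_N$ there is a choice with vanishing bias. Let $g$ be an infinitely differentiable even density supported on $[-1/2,1/2]$, and let $\phi$ be the standard normal density. For an integer $h\ge1$, set
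$$\xi(p)=\frac1{\phi(z)}\Big(1-\frac1h\frac{d^2}{dz^2}\Big)^{2h^2}g(z),\qquad z=\Phi^{-1}(1-p/2).\tag{3.3}$$
Integration by parts gives
$$\mathsf E_\mu\,\xi(p)=(1-\mu^2/h)^{2h^2}e^{-\mu^2/2}\int g(z)\cosh(\mu z)\,dz .$$
Thus (3.1) holds, and $\mathsf E_\mu\,\xi(p)\le e^{-h\mu^2}$ when $\mu^2\le h$.

Fix a level $q\le1/2$ and an error probability $\delta\in(0,1)$. Write
$$t_r=qr/m,\qquad R=|\mathcal B_q|,\qquad L_0=\log\{3(m+1)^2/\delta\},\qquad L_\tau=L_0+\ell(\tau).$$
A *candidate* is a pair $c=(\tau,r)$ with $\tau\in\mathcal D$ and $1\le r\le m$. We call $r$ its *floor*. Its threshold, rejection set and size are
$$c(s)=\tau(s)\vee t_r,\qquad \mathcal R_c=\{s:p(s)\le c(s)\},\qquad N_c=|\mathcal R_c|.$$
In particular, $r\ge R$ implies $\mathcal R_c\supseteq\mathcal B_q$.

For $0\le j\le m$, put $w(s)=\{c(s)-t_j\}_+$ and
$$\hat V_{c,j}=\bigg[\Big\{\sum_s w(s)\xi(p(s))+3B\|w\|_2L_\tau^{1/2}\Big\}_+^{1/2}+L_\tau^{1/2}\bigg]^2 .$$
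This is an upper confidence bound for the number of nulls with $t_j<p(s)\le c(s)$. The candidate is *certified* if
$$\hat V_{c,0}\le\big\{q-3(qL_0/r)^{1/2}\big\}N_c .\tag{3.4}$$
Its *score* is $N_c-\hat V_{c,0}$, a lower confidence bound for its true discoveries. Ties in the score are broken in a fixed order.

### 3.2 Multiple testing procedures

**Algorithm 1 (CASA-C).** Take $q=\alpha$, $\delta=\alpha/m$, and $\xi$ from (3.2).

- Step 1. If $\mathcal B_\alpha$ is empty, reject nothing.
- Step 2. Otherwise, among the certified candidates with $r\ge R$, reject $\mathcal R_c$ for the one with the largest score.
- Step 3. If there is no such candidate, reject $\mathcal B_\alpha$.

For $z$-tests we also change the default set. Take $q=\alpha\{1+1/(2m)\}$ and $\omega=(2m)^{-1/3}$, and define the event
$$\mathcal K=\big\{|\mathcal B_\alpha|=3,\ p_{(1)}>(3-\omega)a\big\}.$$
Let $\mathcal B^\circ=\emptyset$ if $\mathcal B_\alpha=\emptyset$ or $\mathcal K$ occurs, and let $\mathcal B^\circ=\mathcal B_q$ otherwise. Giving up three borderline discoveries on $\mathcal K$ saves error probability under the global null. The slightly larger level more than restores the lost power.

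**Algorithm 2 (CASA-N).** Take this $q$, $M=\log(m/\alpha)$, $\delta=e^{-9M^2}$, and $\xi$ from (3.2) or (3.3).

- Step 1. Call a certified candidate *eligible* if (i) $r\ge R$, or (ii) $\max_s|T(s)|\le M$ and $N_c-\hat V_{c,R}\ge R$.
- Step 2. Reject $\mathcal R_c$ for the eligible candidate with the largest score.
- Step 3. If no candidate is eligible, reject $\mathcal B^\circ$.

Option (ii) discards BH discoveries only when at least as many new discoveries are certified to be true. Given the values of $\xi$ and of the dictionary, both algorithms take $O(m^2|\mathcal D|)$ operations.

### 3.3 Comparison of multivariate means

Suppose the observations $Y_{i,d}(s)\sim N(\beta_d(s),\sigma_{s,d}^2)$, $i\le n_d$, are independent, with known variances. Put $v_d(s)=\sigma_{s,d}^2/n_d$ and $\kappa(s)=v_1(s)/v_2(s)$. The known-variance forms of the statistics used by NAPA are
$$T(s)=\frac{\bar Y_1(s)-\bar Y_2(s)}{\{v_1(s)+v_2(s)\}^{1/2}},\qquad U(s)=\frac{\bar Y_1(s)+\kappa(s)\bar Y_2(s)}{\{v_1(s)+\kappa^2(s)v_2(s)\}^{1/2}}.$$
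The fields $T$ and $U$ are independent. Given $U$, Condition (C1) therefore holds with alternatives in $\mathcal F_N$, and both algorithms apply. Their conditional guarantees also hold after averaging over $U$.

CASA-C needs neither normality nor known variances. Suppose the locations are independent and the null hypothesis is equality of the two distributions. Then (C1) holds for randomized permutation $p$-values, with $U(s)$ any symmetric function of the pooled sample at $s$.

## 4. Theoretical Properties

We first give the finite-sample guarantees. We then find the best power that they permit, and finally treat sparse signals.

### 4.1 Finite-sample error control and dominance

**Theorem 2.** *Suppose (C1) holds, with arbitrary non-null distributions. For every dictionary, CASA-C has $\mathrm{FDR}\le\alpha$, and its rejection set always contains $\mathcal B_\alpha$.*

**Theorem 3.** *Suppose the $T(s)\sim N(\mu_s,1)$ are independent and the $p$-values are two-sided. For every dictionary, CASA-N satisfies*
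$$\mathrm{FDR}\le\alpha\ \text{ for all }\mu\in\mathbb R^m,\qquad \Psi(\text{CASA-N})>\Psi(\mathcal B_\alpha)\ \text{ for all }\mu\ne0 .$$
*If option (ii) is omitted, both statements still hold, and every location is rejected with strictly greater probability than under BH.*

Neither theorem assumes any relation between the covariates and the signals. In the model of Section 3.3, CASA-N is more powerful than BH for every pair $\beta_1\ne\beta_2$, whether or not the means are sparse or smooth.

### 4.2 Optimal power under a guarantee

We now let $m\to\infty$ and draw the configuration at random. In this subsection, probabilities and $\Psi$ also average over the configuration. Write $\theta(s)=\mathsf I(s\in\mathcal S_1)$.

**(C2)** The covariates lie in a compact metric space $\mathbb X$, and their empirical distribution converges weakly to $Q$. The pairs $(\theta(s),p(s))$ are independent, with $\Pr\{\theta(s)=1\}=\pi(x(s))$ and $\int\pi\,dQ>0$. The non-null distribution $F(\cdot\mid x)\in\mathcal F_C$ is strictly concave. The maps $\pi$ and $x\mapsto F(\cdot\mid x)$, the latter in the supremum norm, are continuous at $Q$-almost every $x$.

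**(C3)** There is a family of $Q$-almost everywhere continuous functions, dense in $L^1(Q)$ among the functions $\mathbb X\to[0,1]$, each of which belongs to $\mathcal D$ for all large $m$ with bounded complexity.

**(C4)** $F'(1\mid x)=0$ for all $x$.

**(C5)** $F(\cdot\mid x)$ is a mixture over $\mathcal F_N$ with $|\mu|\sim H(\cdot\mid x)$. These laws are concentrated on a fixed interval $(0,\bar\mu]$, and are weakly continuous at $Q$-almost every $x$.

Condition (C2) is a version of the mixture model that motivates NAPA. One may take $x(s)=(s,\Phi(U(s)))$ on a bounded domain, with $\pi(x)$ the posterior non-null probability. For (C3), take the first $m$ terms of a uniformly dense sequence $\tau_1,\tau_2,\ldots$ of continuous functions, with $\ell(\tau_i)=\log\{i(i+1)\}$. This needs no knowledge of the model. Conditions (C4) and (C5) are two alternative ways of making $\pi$ identifiable.

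For $\tau:\mathbb X\to[0,1]$, the limiting rates of true and false discoveries are
$$A(\tau)=\int\pi(x)F(\tau(x)\mid x)\,dQ,\qquad W(\tau)=\int\{1-\pi(x)\}\tau(x)\,dQ .$$
For a constant $t$, let $G(t)=A(t)+W(t)$. The limiting BH threshold is $t_*=\sup\{t\in[0,1]:\alpha G(t)\ge t\}$. With $\mathcal T=\{\tau:(1-\alpha)W(\tau)\le\alpha A(\tau)\}$, define
$$\begin{aligned}
\psi^*&=\sup\{A(\tau):\tau\in\mathcal T\},\\
\psi_C&=\sup\{A(\tau):\tau\in\mathcal T,\ \tau\ge t_*\},\\
\psi_N&=\sup\big\{A(\tau):\tau\in\mathcal T,\ A(\tau)\ge A(t_*)+W((t_*-\tau)_+)\big\}.
\end{aligned}$$

We compare tests that satisfy
$$\mathsf E|\mathcal R\cap\mathcal S_0|\le\alpha\,\mathsf E|\mathcal R|+o(m).\tag{4.1}$$
This follows from asymptotic control of either the marginal FDR or the FDP. It excludes tests that gain expected power by occasionally rejecting almost everything; see Nie and Wu (2023). Let $\gamma_m=\Pr(\mathcal B_\alpha\ne\emptyset)$.

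**Theorem 4.** *Suppose (C1)–(C3) hold. Every sequence of tests satisfying (4.1) has $\Psi/m\le\psi^*+o(1)$. Moreover:*

*(a) If the tests are also valid and guaranteed on $\mathcal F_C$, then $\Psi/m\le\gamma_m\psi_C+o(1)$. Under (C4), CASA-C with $B\to\infty$ and $B=O(\log m)$ satisfies (4.1) and attains this bound.*

*(b) Suppose (C5) holds. If the tests are also guaranteed on $\mathcal F_N$, then $\Psi/m\le\psi_N+o(1)$. CASA-N with (3.3), where $h\to\infty$ slowly enough that $B=O(\log m)$, satisfies (4.1) and attains this bound.*

*(c) Under (C5), $\psi_N\ge(1-\alpha)\psi^*$, and $\psi_N=\psi^*$ whenever $\psi^*\ge A(t_*)/(1-\alpha)$.*

Three points deserve comment. First, $\psi^*$ bounds every $p$-value weighting that satisfies (4.1), including NAPA with known weights, while $A(t_*)$ is the limiting power of BH. At $\alpha=0.05$, CASA-N thus attains the oracle limit whenever that limit exceeds the BH limit by at least $5.3\%$.

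Second, the term $W((t_*-\tau)_+)$ appears because the nulls that a test stops rejecting might have had tiny nonzero effects. A guaranteed test must make up for those discoveries as well.

Third, $\gamma_m\to1$ when $t_*>0$. The factor $\gamma_m$ matters in the regime studied by Chi (2007), where BH makes few discoveries.

### 4.3 Power for sparse signals

The next result needs no prior. For $\tau\in\mathcal D$, write
$$\bar N=\sum_sF_s(\tau(s)),\qquad \bar V=\sum_s\tau(s)\,\mathsf E\,\xi(p(s)).$$
These are the expected number of discoveries of $\tau$ and an upper bound for its expected number of false discoveries.

**Theorem 5.** *Suppose (C1) holds with alternatives in $\mathcal F_C$, and take $\xi$ from (3.2). Let $\tau\in\mathcal D$ and $\epsilon\in(0,\alpha)$ satisfy*
$$\bar V\le(\alpha-\epsilon)\bar N,\qquad \bar N\ge400B^2L_\tau/\epsilon^3 .$$
*Then, outside an event of probability $2\delta$, CASA-N makes at least $(1-\epsilon)\bar N-\bar V$ true discoveries whenever $R\le\epsilon\bar N/4$. The same holds for CASA-C whenever $1\le R\le\epsilon\bar N/4$.*

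For CASA-C with fixed $B$ and $\epsilon$ and with $\ell(\tau)=O(\log m)$, the required number of discoveries has order $\log m$. Theorem 1(b) shows that this order cannot be reduced for a valid and guaranteed test on $\mathcal F_C$.

We now return to Section 3.3 on a rectangular lattice. Call $\{s\in J:|U(s)|\ge u\}$ a *window* if $J$ is a lattice box and $u$ is an observed value of $|U|$. Let $\mathcal D$ contain each multiple $y\in\{1/m,2/m,\ldots,1\}$ of the indicator of each window. There are at most $m^4$ such functions, so we take $\ell=4\log m$. We use (3.2) with $B=2$.

**Corollary 1.** *In this setting, let $0\le\zeta<\varrho<\vartheta<1$. Suppose there are $k=\lceil m^{1-\vartheta}\rceil$ signals, each with $|\mu_s|=(2\varrho\log m)^{1/2}$. Suppose some window with at most $km^\zeta$ locations contains all but $o(k)$ of them. Then*
$$\frac{\Psi(\mathcal B_\alpha)}k\to0,\qquad \frac{\Psi(\text{CASA-N})}k\to1,\qquad
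\frac{\Psi(\text{CASA-C})}k\to\begin{cases}1,&\varrho>(1-\sqrt{1-\vartheta})^2,\\ \alpha,&\varrho<(1-\sqrt{1-\vartheta})^2.\end{cases}$$
*In the last case, every sequence of tests that are valid and guaranteed on $\mathcal F_C$ has $\limsup\Psi/k\le\alpha$.*

The curve $(1-\sqrt{1-\vartheta})^2$ is the detection boundary of the maximum test (Donoho and Jin, 2004). Below it, the guarantee over all concave alternatives limits the power to $\alpha$, however precise the side information. The guarantee over normal alternatives allows full power.

## Supplementary Appendix

We write $\Pr_0$ for the global null law.

### A.1 Preliminaries

Let $R_s$ be the size of $\mathcal B_\alpha$ after $p(s)$ is replaced by zero. It depends only on the other $p$-values. We have $s\in\mathcal B_\alpha$ exactly when $p(s)\le aR_s$, and then $|\mathcal B_\alpha|=R_s$. Hence
$$\mathsf E\,\frac{\mathsf I(s\in\mathcal B_\alpha)}{|\mathcal B_\alpha|\vee1}=\mathsf E\,\frac{F_s(aR_s)}{R_s}.$$
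This equals $a$ for a null location and lies in $[a,F_s(a)]$ for concave $F_s$. Summing gives, for concave alternatives,
$$\mathrm{FDR}(\mathcal B_\alpha)=am_0,\qquad \alpha\le\Pr(\mathcal B_\alpha\ne\emptyset)\le\sum_sF_s(a).\tag{A.1}$$
In particular $\Pr_0(\mathcal B_\alpha\ne\emptyset)=\alpha$. This is the Simes identity, and it holds at any level and for any number of tests.

For $i=2,3$, call a list of $m-i$ numbers *$i$-clear* if its $j$th smallest exceeds $(i+j)a$ for every $j$. For independent uniforms, condition on all of them exceeding $ia$, rescale, and apply the Simes identity at level $(m-i)a/(1-ia)$. This gives
$$\Pr(i\text{-clear})=(1-ia)^{m-i-1}(1-\alpha)\ge(1-i\alpha)(1-\alpha).\tag{A.2}$$

Finally, let $X$ be a sum of independent indicators with mean $v$. The Chernoff bound and the inequality $x\log(x/v)-x+v\ge(\sqrt x-\sqrt v)^2$ give, for $L>0$,
$$\Pr\{X>(\sqrt v+\sqrt L)^2\}\le e^{-L},\qquad \Pr\{X<v-2\sqrt{vL}\}\le e^{-L}.\tag{A.3}$$

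### A.2 Proof of Theorem 1

Every law in $\mathcal F_C$ is absolutely continuous, so containment almost everywhere implies the guarantee.

Conversely, fix $J\subseteq\mathcal S$ of size $r\ge1$. Let $\Pr_J$ be the configuration with $\mathcal S_1=J$ and non-null $p$-values uniform on $[0,ar]$. Under it, BH always rejects all of $J$. A guaranteed test must therefore do so almost surely. The event $\{\mathcal B_\alpha=J\}$ lies in the support of $\Pr_J$, and on that support $\Pr_0=(ar)^r\Pr_J$. Thus $\mathcal R\supseteq J$ almost everywhere on $\{\mathcal B_\alpha=J\}$, which proves containment.

If the test is also valid, then $\Pr_0(\mathcal R\ne\emptyset)\le\alpha=\Pr_0(\mathcal B_\alpha\ne\emptyset)$. Together with containment, this proves (a).

Under $\Pr_J$ we have $J\subseteq\mathcal B_\alpha\subseteq\mathcal R$. Hence $\mathrm{FDP}(\mathcal R)\ge\mathrm{FDP}(\mathcal B_\alpha)$, with a difference of at least $1/(r+1)$ when $\mathcal B_\alpha=J\ne\mathcal R$. By validity and (A.1), the expected difference is at most $ar$. So $\Pr_J(\mathcal B_\alpha=J\ne\mathcal R)\le ar(r+1)$, and
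$$\Pr_0(\mathcal R\ne\mathcal B_\alpha)\le\sum_{r=1}^m\binom mr(ar)^r\,ar(r+1)\le a\sum_{r\ge1}r(r+1)(e\alpha)^r=\frac{2e\alpha a}{(1-e\alpha)^3}\le\frac{11}m .$$
For any event $E$, the data processing inequality gives $D\ge\Pr(E)\log\{1/\Pr_0(E)\}-\log2$. This proves (b). ∎

### A.3 Proof of Theorem 2

Let $V_r=|\{s\in\mathcal S_0:p(s)\le t_r\}|$. Let $\mathcal E$ be the event that, for all $c$, $j$ and $r$,
$$|\{s\in\mathcal S_0:t_j<p(s)\le c(s)\}|\le\hat V_{c,j},\qquad V_r\ge qrm_0/m-2(qrL_0)^{1/2}.$$

**Lemma 1.** *Under (C1) and (3.1), $\Pr(\mathcal E^c)\le\delta$. The same bound holds conditionally on any one non-null $p$-value.*

*Proof.* Fix $c$ and $j$. The null count has mean $v=\sum_{s\in\mathcal S_0}w(s)$. By (3.1), the sum $\sum_sw(s)\xi(p(s))$ has mean at least $v$. Given one non-null $p$-value, its mean is at least $v-B\|w\|_2$. Since $1+(2L_\tau)^{1/2}\le3L_\tau^{1/2}$, Hoeffding's inequality gives, in either case,
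$$\Pr\Big\{\sum_sw(s)\xi(p(s))+3B\|w\|_2L_\tau^{1/2}<v\Big\}\le e^{-L_\tau}.$$
By (A.3), the bound $\hat V_{c,j}$ therefore fails with probability at most $2e^{-L_\tau}$. The bound on $V_r$ fails with probability at most $e^{-L_0}$. The total is at most $\{2m(m+1)+m\}e^{-L_0}\le\delta$. ∎

Let $r^*$ be the largest floor of a certified candidate, with $r^*=0$ if there is none.

**Lemma 2.** *Assume (C1), (3.1) and $m_1\ge1$. Suppose a test always returns the empty set, a certified set $\mathcal R_c$, or $\mathcal B_q$, the last only when $r^*\le R$. Then $\mathrm{FDR}\le q(1-1/m)+\delta$.*

*Proof.* Let $\mathcal G_r$ be generated by $\{p(s)\vee t_r:s\in\mathcal S\}$. These $\sigma$-fields increase as $r$ decreases. Given $\mathcal G_r$, the null $p$-values below $t_r$ are uniform on $[0,t_r]$. Thus $Z_r=V_r/r$, for $r=m,\ldots,1$, is a martingale with mean $qm_0/m$.

Whether $(\tau,r)$ is certified is determined by $\mathcal G_r$, because $c(s)\ge t_r$ and $\xi$ vanishes on $[0,t_r]$. The event $\{R\ge r\}$ also belongs to $\mathcal G_r$. Hence $\nu=\max(R,r^*,1)$ is a stopping time, and $\mathsf EZ_\nu=qm_0/m$.

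It suffices to prove
$$\mathrm{FDP}\le Z_\nu+q(m_1-1)/m+\mathsf I(\mathcal E^c).\tag{A.4}$$
This is clear for the empty set and on $\mathcal E^c$. If the test returns a nonempty $\mathcal B_q$ with $r^*\le R$, then $\nu=R$ and $\mathrm{FDP}=Z_\nu$.

If it returns a certified set, the floor of that set is at most $\nu$. On $\mathcal E$, inequality (3.4) and the lower bound on $V_\nu$ give
$$\mathrm{FDP}-Z_\nu\le q-3(qL_0/\nu)^{1/2}-qm_0/m+2(qL_0/\nu)^{1/2}=qm_1/m-(qL_0/\nu)^{1/2}.$$
Since $(qL_0/\nu)^{1/2}\ge q/m$, (A.4) follows. ∎

CASA-C contains $\mathcal B_\alpha$ by construction. If $m_1\ge1$, Lemma 2 bounds its FDR by $\alpha(1-1/m)+\alpha/m=\alpha$. If $m_1=0$, its FDR is $\Pr_0(\mathcal B_\alpha\ne\emptyset)=\alpha$. This proves Theorem 2. ∎

### A.4 Proof of Theorem 3

The density of $p(s)$ is
$$f_s(p)=e^{-\mu_s^2/2}\cosh\{\mu_sz(p)\},\qquad z(p)=\Phi^{-1}(1-p/2).$$
The function $z$ is nonnegative, decreasing and convex. Hence $f_s$ is nonincreasing, log-convex, and at least $e^{-\mu_s^2/2}$. For $p<p'$, the ratio $f_s(p)/f_s(p')$ is nondecreasing in $|\mu_s|$, because $z\tanh(|\mu_s|z)$ is nondecreasing in $z\ge0$.

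Define
$$\Gamma_s=\Big\{\min_{u\ne s}p(u)\le a,\quad aR_s<p(s)\le aR_s+a/m\Big\}.$$
The first condition has probability at least $1-(1-a)^{m-1}\ge\alpha/2$. Therefore
$$\Pr(\Gamma_s)\ge\frac{\alpha^2}{2m^2}\,e^{-\mu_s^2/2}.\tag{A.5}$$

**Lemma 3.** *We have $\Pr_0(\mathcal B^\circ\ne\emptyset)\le\alpha-\alpha^3/(100m)$. For every $\mu$ and $s$,*
$$\Pr(s\in\mathcal B^\circ)\ge\Pr(s\in\mathcal B_\alpha)+\Pr(\Gamma_s)/2 .$$

*Proof.* The event $\mathcal K$ says that three $p$-values lie in $I=((3-\omega)a,3a]$ and the others are 3-clear. By (A.2) and $\binom m3\ge m^3/8$,
$$\Pr_0(\mathcal K)\ge\frac{m^3}8(\omega a)^3\frac3{16}\ge\frac{\alpha^3}{100m}.$$
Since $\mathcal K\subseteq\{\mathcal B_\alpha\ne\emptyset\}$, the first claim follows.

On $\Gamma_s$, the set $\mathcal B_\alpha$ is nonempty and omits $s$, and $\mathcal K$ fails. Also $R_s\ge2$, so $p(s)\le t_{R_s}$. At least $R_s-1$ other $p$-values are at most $t_{R_s}$, so $s\in\mathcal B_q=\mathcal B^\circ$. Off $\mathcal K$, the set $\mathcal B^\circ$ contains $\mathcal B_\alpha$. It therefore suffices to show that
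$$\Pr(\mathcal K,\ s\in\mathcal B_\alpha)\le\Pr(\Gamma_s)/2.\tag{A.6}$$

Take an unordered pair $\{u,v\}\subseteq\mathcal S\setminus\{s\}$, labelled so that $|\mu_u|\ge|\mu_v|$. Let $C_{uv}$ be the event that the $p$-values outside $\{s,u,v\}$ are 3-clear. Put $y=5a/2$. Since $\omega\le1/2$, the interval $I$ lies to the right of $y$, and
$$\Pr(\mathcal K,\ \mathcal B_\alpha=\{s,u,v\})\le\frac{a^3}{2m}f_s(y)f_u(y)f_v(y)\Pr(C_{uv}).$$

Now consider the event
$$\{2a<p(s)\le2a+a/m,\quad p(u)\le a,\quad 3a<p(v)\le4a\}\cap C_{uv}.$$
On it $R_s=2$, so it is contained in $\Gamma_s$. Different pairs give disjoint events, since all remaining $p$-values exceed $4a$. Its probability is at least
$$\frac{a^3}mf_s(y)f_u(a)f_v(4a)\Pr(C_{uv}).$$
Monotonicity in $|\mu|$, and then log-convexity at the midpoint $y$ of $a$ and $4a$, give
$$\frac{f_u(a)}{f_u(y)}\ge\frac{f_v(a)}{f_v(y)}\ge\frac{f_v(y)}{f_v(4a)}.$$
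Summing over pairs proves (A.6). ∎

*Error control.* Since $M\ge4$, we have $\delta\le e^{-M^2}\le(\alpha/m)^4$. If $m_1\ge1$, Lemma 2 gives
$$\mathrm{FDR}\le\alpha-\alpha/(2m)+\delta\le\alpha .$$
If $m_1=0$, then on $\mathcal E$ every candidate has $\hat V_{c,0}\ge N_c$ and $\hat V_{c,0}>0$, so none is certified. By Lemma 3, the FDR is at most $\alpha-\alpha^3/(100m)+\delta\le\alpha$.

Both arguments apply with or without option (ii). Without it, the output always contains $\mathcal B^\circ$, so Lemma 3 and (A.5) prove the last assertion of the theorem.

*Power with option (ii).* Let $\mathcal R$ be the output, and put
$$\Lambda=\mathsf E\big(|\mathcal B^\circ\cap\mathcal S_1|-|\mathcal R\cap\mathcal S_1|\big)_+ .$$
Let $s$ be a non-null location with the smallest $|\mu_s|$. By Lemma 3, it suffices to show $\Lambda<\Pr(\Gamma_s)/2$.

On $\mathcal E$, a candidate satisfying (ii) has
$$|(\mathcal R_c\setminus\mathcal B_q)\cap\mathcal S_1|\ge|\mathcal R_c\setminus\mathcal B_q|-\hat V_{c,R}\ge R-|\mathcal R_c\cap\mathcal B_q|=|\mathcal B_q\setminus\mathcal R_c|.$$
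It thus has at least as many true discoveries as $\mathcal B_q\supseteq\mathcal B^\circ$. A loss can therefore occur only when a certified set is returned, $\mathcal E$ fails, and $\max_u|T(u)|\le M$. There are three cases.

Suppose first that $|\mu_s|\le4M$. Then
$$\Lambda\le m\delta\le me^{-M^2}e^{-\mu_s^2/2}.$$
Since $me^{-M^2}<\alpha^2/(4m^2)$, the claim follows from (A.5).

Suppose next that $|\mu_s|>4M$ and $m_1\ge2$. A loss requires two statistics with absolute means at least $|\mu_s|$ to lie in $[-M,M]$. Hence
$$\Lambda\le me^{-(|\mu_s|-M)^2}\le me^{-9\mu_s^2/16}\le me^{-M^2}e^{-\mu_s^2/2},$$
and the claim follows as before.

Suppose finally that $m_1=1$. By (3.4), every certified floor exceeds $9L_0/q\ge3$, so a loss requires $p(s)>3a$. The conditional form of Lemma 1 gives
$$\Lambda\le\delta\Pr\{p(s)>3a\}\le\delta f_s(3a).$$
By (A.2), the probability that one null $p$-value is at most $a$ and the other nulls are 2-clear is at least $3(m-1)a/8\ge\alpha/4$. On that event $R_s=2$. Thus
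$$\Pr(\Gamma_s)\ge\alpha^2f_s(3a)/(4m^2)>2\Lambda .$$
This completes the proof. ∎

### A.5 Proof of Theorem 4

Write $\pi_s=\pi(x(s))$.

*Step 1: the limit of BH.* The empirical distribution function of the $p$-values converges uniformly in probability to $G$. By strict concavity, $t_*<\alpha$, and $\alpha G(t)-t$ is positive on $(0,t_*)$ and negative on $(t_*,1]$. As in Genovese and Wasserman (2002), it follows that $t_R\to t_*$ and $R/m\to G(t_*)$ in probability, for either choice of $q$. Also $\Psi(\mathcal B_\alpha)/m\to A(t_*)$.

Changing one $p$-value moves the empirical distribution function by at most $1/m$. Hence, uniformly in $s$,
$$b_s:=\Pr\{s\in\mathcal B_\alpha\mid\theta(s)=0\}=a\,\mathsf ER_s\to t_* .$$
If $t_*>0$, then $\gamma_m\to1$ and
$$W(t_*)<t_*=\alpha G(t_*).\tag{A.7}$$
Under (C5), $G'(0+)=\infty$, so $t_*>0$.

*Step 2: upper bounds.* Let $\mathcal R$ satisfy (4.1), and put $\tau_s=\Pr\{s\in\mathcal R\mid\theta(s)=0\}$. Condition on the other $p$-values and on any randomization, which are independent of $(\theta(s),p(s))$. If the values of $p(s)$ that lead to rejection have Lebesgue measure $\lambda$, their non-null probability is at most $F(\lambda\mid x(s))$, since the density is nonincreasing. Jensen's inequality gives, with $\gamma=1$,
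$$\Psi(\mathcal R)\le\gamma\sum_s\pi_sF(\tau_s\mid x(s))+o(m),\qquad \mathsf E|\mathcal R\cap\mathcal S_0|\ge\gamma\sum_s(1-\pi_s)\tau_s.\tag{A.8}$$

For part (a) with $t_*=0$, we need (A.8) with $\gamma=\gamma_m$, which is at least $\alpha$ by (A.1). Let $\Omega_s$ be the event that $\mathcal B_\alpha$ is nonempty after $p(s)$ is replaced by one. It depends only on the other $p$-values, and $\Pr(\Omega_s)\le\gamma_m$. By Theorem 1(a), a rejection of $s$ outside $\Omega_s$ implies $s\in\mathcal B_\alpha$ almost surely. Such rejections contribute at most $\mathsf E|\mathcal B_\alpha|=o(m)$.

In this case, redefine $\tau_s=\Pr\{s\in\mathcal R,\ \Omega_s\mid\theta(s)=0\}/\gamma_m$. The same conditioning gives
$$\Pr\{s\in\mathcal R,\ \Omega_s\mid\theta(s)=1\}\le\Pr(\Omega_s)\,F\Big(\frac{\gamma_m\tau_s}{\Pr(\Omega_s)}\,\Big|\,x(s)\Big)\le\gamma_mF(\tau_s\mid x(s)),$$
because $F(t\mid x)/t$ is nonincreasing. So (A.8) holds with $\gamma=\gamma_m$.

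Pass to a subsequence along which $\Psi(\mathcal R)/(\gamma m)$ tends to its upper limit $\psi$, and the empirical law of $(x(s),\tau_s)$ converges weakly to that of some $(X,Y)$. Let $\tau(x)=\mathsf E(Y\mid X=x)$. The summands in (A.8) are given by bounded functions that are continuous almost everywhere under the limit law. Jensen's inequality and (4.1) yield
$$\psi\le A(\tau),\qquad (1-\alpha)W(\tau)\le\alpha\psi .$$
Thus $\tau\in\mathcal T$ and $\psi\le\psi^*$.

In part (a), the constraint $\tau\ge t_*$ is automatic if $t_*=0$. Otherwise Theorem 1 gives $\tau_s\ge b_s$, so again $\tau\ge t_*$. Hence $\psi\le\psi_C$.

In part (b), fix $m$, a mean vector $\mu$ and a set $J\subseteq\mathcal S$. Replace the zero means in $J$ by $\epsilon$, apply the guarantee, and let $\epsilon\to0$. Rejection probabilities are continuous in $\mu$, so
$$\sum_{s\in\mathcal S_1\cup J}\big\{\Pr\nolimits_\mu(s\in\mathcal R)-\Pr\nolimits_\mu(s\in\mathcal B_\alpha)\big\}\ge0 .$$
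Take $J=\{s:b_s>\tau_s\}$ and average over the configuration. This gives
$$\Psi(\mathcal R)\ge\Psi(\mathcal B_\alpha)+\sum_s(1-\pi_s)(b_s-\tau_s)_+ .$$
Passing to the limit and using Jensen's inequality, we get $A(\tau)\ge\psi\ge A(t_*)+W((t_*-\tau)_+)$. Hence $\psi\le\psi_N$.

*Step 3: attainment.* We first show that
$$m^{-1}\sum_s\int\xi\,dF(\cdot\mid x(s))\to0.\tag{A.9}$$
Fix $i\ge2$. For large $m$, the integral at $x$ is at most $i\{1-F(1-1/i\mid x)\}$ in part (a), by concavity. In part (b) it is at most $\int e^{-i\mu^2}dH(\mu\mid x)$. Each bound is at most one and is $Q$-almost everywhere continuous. Each tends pointwise to zero as $i\to\infty$, by (C4) or (C5). Letting $m\to\infty$ and then $i\to\infty$ proves (A.9).

Now let $\tau$ be feasible for $\psi_C$ or $\psi_N$, with $A(\tau)>0$. We can make the inequality defining $\mathcal T$ strict, and in part (b) also the additional inequality, at an arbitrarily small cost in $A(\tau)$.

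- If $t_*>0$, mix $\tau$ with a constant slightly above $t_*$. That constant is strictly feasible by (A.7) and the strict monotonicity of $F$, and the constraints are convex.
- If $t_*=0$, multiply $\tau$ by a constant slightly below one and use strict concavity.

The functionals involved are continuous in $L^1(Q)$. By (C3), we may therefore replace $\tau$ by $\bar c=\tau'\vee y$, keeping the strict inequalities and nearly the same value of $A$. Here $\tau'$ belongs to the family in (C3), and $y<\alpha$ is slightly above $t_*$ in part (a) and slightly above zero in part (b).

Consider the candidate $c=(\tau',\lceil my/q\rceil)$. Since $L_{\tau'}=O(\log^2m)$, we have $B(mL_{\tau'})^{1/2}=o(m)$. Hoeffding's inequality, a union bound and (A.9) give
$$\max_j\Big|\hat V_{c,j}-\sum_s(1-\pi_s)\{c(s)-t_j\}_+\Big|=o_P(m).$$
Consequently, in probability,
$$N_c/m\to A(\bar c)+W(\bar c),\qquad \hat V_{c,0}/m\to W(\bar c),\qquad \hat V_{c,R}/m\to W((\bar c-t_*)_+).$$
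The margin in (3.4) tends to zero, so $c$ is certified with probability tending to one.

In part (a), its floor exceeds $R$ with probability tending to one. In part (b), boundedness of the effects gives $\Pr(\max_s|T(s)|\le M)\to1$, and
$$(N_c-\hat V_{c,R}-R)/m\to A(\bar c)-A(t_*)-W((t_*-\bar c)_+)>0 .$$
So $c$ is eligible with probability tending to one.

The selected candidate has a score at least as large as that of $c$. On $\mathcal E$, it has at least that many true discoveries. Thus $\Psi/m\ge\gamma_mA(\bar c)-o(1)$ for CASA-C, and $\Psi/m\ge A(\bar c)-o(1)$ for CASA-N. Taking suprema proves attainment.

Both tests satisfy (4.1). Indeed, certified sets have $\mathrm{FDP}\le q$ on $\mathcal E$, while $\mathcal B_q$ has $mW(t_*)+o_P(m)\le\alpha R+o_P(m)$ false discoveries.

*Step 4: comparison with the oracle.* By (A.7), $A(t_*)>(1-\alpha)G(t_*)$. Any $\tau\in\mathcal T$ with $A(\tau)\ge G(t_*)$ is feasible for $\psi_N$, since $W((t_*-\tau)_+)\le W(t_*)$. Hence $\psi_N=\psi^*$ if $\psi^*>G(t_*)$, and in particular if $\psi^*\ge A(t_*)/(1-\alpha)$. Otherwise, the constant $t_*$ is feasible, and $\psi_N\ge A(t_*)\ge(1-\alpha)\psi^*$. ∎

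### A.6 Proof of Theorem 5

Take $r=\lceil\epsilon\bar N/4\rceil\le\epsilon\bar N/2$ and $c=(\tau,r)$, and write $L=L_\tau$. Concavity gives $F_s(t)\ge t$ and $0\le\mathsf E\,\xi(p(s))\le1$. Therefore
$$\|c\|_2^2\le\sum_sc(s)\le\bar N+qr\le2\bar N,\qquad \mathsf E\sum_sc(s)\xi(p(s))\le\bar V+\epsilon\bar N/4 .$$
The assumption on $\bar N$ implies $B(\bar NL)^{1/2}\le\epsilon\bar N/40$ and $3(qL_0/r)^{1/2}\le\epsilon/4$.

By Hoeffding's inequality and (A.3), outside an event of probability $2e^{-L}\le\delta$,
$$\hat V_{c,0}\le\bar V+\epsilon\bar N/4+10B(\bar NL)^{1/2}\le\bar V+\epsilon\bar N/2,\qquad N_c\ge(1-\epsilon/4)\bar N .$$
Since $(q-\epsilon/4)(1-\epsilon/4)\ge\alpha-\epsilon/2$, the candidate is certified. Its score is at least $(1-\epsilon)\bar N-\bar V$, and its floor is at least $R$ when $R\le\epsilon\bar N/4$. On $\mathcal E$, the selected candidate has at least this many true discoveries. ∎

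### A.7 Proof of Corollary 1

Let $F$ be the common non-null distribution. Normal tail bounds give $F(m^{-y})\to1$ for $y<\varrho$, and $F(m^{-y})=m^{-(\sqrt y-\sqrt\varrho)^2+o(1)}$ for $y>\varrho$.

We first show that $R=o_P(k)$ for either choice of $q$. Fix $\epsilon>0$. Since $q<0.3$, (A.3) and a union bound show that $V_r\le r/2$ for all $r\ge\epsilon k$, with probability tending to one. On this event, $R\ge\epsilon k$ implies that $R\le2k$ and that at least $\epsilon k/2$ signals have $p$-values at most $2qk/m$. The expected number of such signals is $o(k)$, because $\varrho<\vartheta$. Hence $R=o_P(k)$, and $\Psi(\mathcal B_\alpha)=o(k)$.

Next choose $y\in(\zeta,\varrho)$, and let $\tau$ equal $\lceil m^{1-y}\rceil/m$ on the given window and zero elsewhere. Then $\bar V\le\sum_s\tau(s)=o(k)$ and $\bar N=k+o(k)$. Theorem 5 applies with every fixed $\epsilon\in(0,\alpha)$. It gives
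$$\Psi(\text{CASA-N})/k\to1,\qquad \Psi(\text{CASA-C})/k=\Pr(\mathcal B_\alpha\ne\emptyset)+o(1).$$

Finally, $kF(a)=m^{1-\vartheta-(1-\sqrt\varrho)^2+o(1)}$. Above the stated curve this diverges, so some $p$-value is at most $a$ with probability tending to one. Below the curve it vanishes, and (A.1) gives $\Pr(\mathcal B_\alpha\ne\emptyset)\to\alpha$. By Theorem 1(a), every valid and guaranteed test on $\mathcal F_C$ has $\Psi/k\le\Pr(\mathcal B_\alpha\ne\emptyset)$. ∎
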